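# Simulation of Arbitrary Coherent Risk Measures by Independent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A coherent risk measure is the largest expected loss over a set of generalized scenarios. Simulation procedures usually assume that this set is finite or has special structure. We allow an arbitrary set, for bounded losses evaluated at independent draws from a known atomless distribution that dominates the scenarios. Suppose that some estimator attains mean absolute error $\varepsilon$ with $N$ evaluations. We prove that a maximum of weighted sample averages, which is itself a coherent risk measure, then attains error $O(\varepsilon)$ with $O(N^2\varepsilon^{-5}\log^3(N/\varepsilon))$ evaluations. The exponent 2 cannot be lowered. It follows that a form of selection bias determines the least budget for every coherent risk measure, up to squaring, logarithms and powers of $\varepsilon$. We also characterize this budget, up to polynomials, through the loss distributions on finitely many events. When the scenario set is totally bounded, $O(N^2/\varepsilon^2)$ evaluations suffice to estimate all scenario means and to select a nearly worst scenario. All bounds count evaluations of the loss, not arithmetic operations.

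## 1. Introduction

Coherent risk measures (Artzner et al., 1999) reward diversification and lead to convex portfolio problems. A firm that computes risk by simulation keeps these benefits only if its estimates are both affordable and coherent. Subject to a continuity condition, a coherent risk measure can be written

$$\rho(X)=\sup_{L\in\mathcal P}P[LX], \tag{1.1}$$

where $X$ is the discounted loss, $P[\cdot]$ is expectation under a base distribution, and $\mathcal P$ is a set of likelihood ratios, the generalized scenarios (Delbaen, 2002).

Lesnevski (2006) and Lesnevski et al. (2007) take $\mathcal P$ to be finite, or approximate it by a finite set. They build fixed-width confidence intervals around the largest sample average, whose upward bias is the central difficulty. Their work raises three questions. Which measures of the form (1.1) can be simulated with a given budget? How much is lost by using a maximum of averages? How does the cost of estimating the maximum compare with that of selecting the scenario that attains it?

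*For bounded losses and independent sampling, we show that any estimator of any coherent risk measure can be turned into a maximum of weighted sample averages by roughly squaring its budget, and that squaring is necessary in general.* We assume nothing about the size, symmetry or boundedness of $\mathcal P$.

Earlier procedures use particular structure. Chen and Dudewicz (1976) and Osogami et al. (2025) treat finitely many independent populations, and Acerbi (2002) gives coherent estimators of spectral risk measures. The closest general results come from property testing and learning.

- Blais and Yoshida (2019) show that a property is testable from boundedly many random examples exactly when it is essentially determined by averages over a bounded partition. Their bound on the partition size is at least exponential in the budget. Theorem 4.2 is a counterpart with polynomial bounds in both directions.
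- Kothari and Livni (2018), in work related to Vadhan (2017), convert a test for correlation with a class of functions into a learner by cubing the sample size. Theorem 4.3 needs only the square, which is optimal. Their reduction is computationally efficient, and ours is not.
- Our main estimate resembles the sampling theorems for dense constraint problems (Alon et al., 2003; Bender and Krauthgamer, 2026; He, 2026). Those concern constraints on a fixed number of variables. Here that number is $N$, and the dependence on it is the whole question.

The proof adapts the minimax argument for the dense model theorem (Reingold et al., 2008) and the sample compression bound of Littlestone and Warmuth (1986). Its new steps are Propositions B.2 and B.3.

Section 2 sets out the framework. Section 3 develops the procedure, and Section 4 characterizes the cost of a risk measure. Appendix A states the algorithm and Appendix B contains the proofs.

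### 1.1. Expected Shortfall

Let $\mathcal P$ contain all likelihood ratios bounded by $1/\alpha$, where $0<\alpha<1$. No finite subset approximates this risk measure uniformly well over bounded losses. Nevertheless it is easy to simulate, by averaging the largest observed losses. A general theory therefore cannot rest on counting the scenarios in $\mathcal P$.

### 1.2. Sector Dispersion

Divide the state space into $n$ sectors of equal probability. Let $\mathcal P$ consist of the functions $1+h$, where $h$ is constant on sectors, $P[h]=0$, $|h|\le1$ and $P[h^2]\le\varepsilon$. For a loss with values in $[0,1]$, let $x$ be its conditional mean given the sector and $\sigma$ the standard deviation of $x$. Then

$$\bigl|\rho(X)-P[X]-\sqrt\varepsilon\,\sigma\bigr|\le\varepsilon. \tag{1.2}$$

Indeed, $0\le\rho(X)-P[X]\le\sqrt\varepsilon\,\sigma$. If $\sigma\ge\sqrt\varepsilon$, the upper bound is attained by $h=\sqrt\varepsilon(x-P[X])/\sigma$. This example will show that squaring is necessary.

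## 2. A Framework for Comparing Procedures

Let $(\Omega,P)$ be a standard atomless probability space. The measure $P$ may be an importance sampling distribution. Let $\mathcal P$ be any nonempty set of probability densities with respect to $P$. Both $P$ and $\mathcal P$ are known. A *loss* is an unknown Borel function $X:\Omega\to[0,1]$.

An *estimator with budget $N$* is a Borel function $A$, with values in $[0,1]$, of the pairs $(\omega_i,X(\omega_i))$, $i\le N$, where the $\omega_i$ are independent draws from $P$. Its *error* is $\sup_X\mathrm E|A-\rho(X)|$, where $\mathrm E$ averages over the simulation. Write $N(\varepsilon)$ for the least budget $N\ge1$ that permits error at most $\varepsilon$. By Jensen's inequality, we lose nothing by taking $A$ nonrandomized and symmetric in its arguments.

This framework also covers sequential sampling and screening, at the following price. Suppose a procedure draws each new state from a density bounded by $K$, chosen in light of earlier results. Suppose that, for every loss, it delivers a 90% confidence interval of width $\varepsilon$ with at most $n$ expected evaluations. Emulate it by acceptance-rejection, stop after $10Kn$ draws, and take the median of $O(\log(1/\varepsilon))$ independent midpoints. This gives $N(\varepsilon)=O(Kn\log(1/\varepsilon))$. We make no claim about other designs, such as those that reuse some risk factors across states.

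Throughout, $0<\varepsilon\le1/10$, and $C$ denotes universal constants. Define

$$Y=\{0,\varepsilon,2\varepsilon,\ldots\}\cap[0,1],\qquad J=|Y|\le2/\varepsilon.$$

We write $\lfloor X\rfloor$ for $X$ rounded down to $Y$. For a sample $\omega=(\omega_1,\ldots,\omega_M)$, we write $\hat P[f]=M^{-1}\sum_i f(\omega_i)$.

## 3. A Coherent Procedure

Fix an estimator $A$ with budget $N$ and error at most $\varepsilon$. It need not be monotone, convex or continuous in the observed losses.

### 3.1. Resampling and Thinning

For a distribution $\mu$ of state-loss pairs, let $p(\mu)=\int A\,d\mu^{\otimes N}$. Draw $M$ states. For every hypothetical vector of losses $y\in Y^M$, define

$$\mu_y=\frac{1-\varepsilon}{M}\sum_{i=1}^M\delta_{(\omega_i,y_i)}+\varepsilon\,P\otimes\delta_0,\qquad U(y)=p(\mu_y). \tag{3.1}$$

Thus $U$ is a bootstrap average of $A$, as in bagging (Breiman, 1996), except that each resampled observation is replaced with probability $\varepsilon$ by a fresh state with zero loss. We call this replacement *thinning*.

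### 3.2. Screening

Regard every probability vector $w$ on the sample as a candidate scenario. Screen out $w$ if it assigns too much risk to some hypothetical loss. The survivors and the resulting estimator are

$$W=\{w: w\cdot y\le U(y)+9\varepsilon\text{ for all }y\in Y^M\},\qquad \hat\rho(X)=\max_{w\in W}\sum_{i=1}^M w_iX(\omega_i). \tag{3.2}$$

If nothing survives, let $W$ contain only the uniform vector. The polytope $W$ does not depend on $X$. Hence, for every outcome of the sampling, $\hat\rho$ is a coherent risk measure with finitely many generalized scenarios.

**Theorem 3.1.** *Let $\rho$ be any risk measure (1.1) in the framework of Section 2, and let $A$ have budget $N$ and error at most $\varepsilon$. If*

$$M\ge CN^2\varepsilon^{-5}\log^3(N/\varepsilon), \tag{3.3}$$

*then, for every loss $X$,*

$$\Pr\{|\hat\rho(X)-\rho(X)|>13\varepsilon\}\le5\exp\Bigl(-\frac{\varepsilon^2M}{5N^2}\Bigr).$$

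This provides a confidence interval of fixed width $26\varepsilon$. It also supports portfolio optimization. Both $\rho$ and $\hat\rho$ are 1-Lipschitz in the supremum norm. If a family of losses has an $\varepsilon$-net of size $G$ in that norm, then $\hat\rho$ is within $15\varepsilon$ of $\rho$ on the whole family, with the failure bound multiplied by $G$.

The difficulty is to show that the sampled version of a true scenario survives all $J^M$ screening tests. A failing test is a vector $y$ chosen after seeing the sample. We show that $N$ draws from $\mu_y$ cannot be distinguished from $N$ draws from some randomized loss defined on all of $\Omega$, for which $A$ does not underestimate any scenario's mean. Thinning leaves enough room to construct this loss when $M$ is nearly quadratic in $N$. Monotonicity of $\rho$ makes thinning harmless.

### 3.3. Efficiency

**Theorem 3.2.** *Consider the risk measure of Section 1.2 with $n\ge2$ sectors.*

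*(a) $N(2\varepsilon)\le C(\sqrt n/\varepsilon+\varepsilon^{-2})$.*

*(b) Let $d\ge2$ be an integer. An estimator with budget $M\le\varepsilon n^{1-1/d}$ that is convex in the observed losses has error at least $\sqrt\varepsilon/(8d)-\varepsilon$.*

*(c) A rule that selects a scenario using at most $n/16$ evaluations falls short of $\rho(X)$ by at least $\sqrt\varepsilon/8-\varepsilon$ in expectation, for some loss $X$. The same holds for the maximum over any fixed list of at most $e^{n/32}$ scenarios from $\mathcal P$.*

Take $d$ large, then $\varepsilon$ small, then $n$ large. It follows that no budget $c(\varepsilon)N(\varepsilon)^a$ with $a<2$ can guarantee a coherent estimator with error $O(\varepsilon)$, even when all likelihood ratios are at most 2.

## 4. The Cost of a Risk Measure

### 4.1. Selection Bias

Define

$$b(M)=\sup\mathrm E\bigl(\hat P[LX]-\rho(X)\bigr)^+.$$

The supremum is over a random scenario $L\in\mathcal P$ and a random loss $X$, each with finitely many possible values. Each must be independent of the sampled states, but the pair need not be. Thus the scenario may be matched to the observed losses, provided that by itself it reveals nothing about which states were drawn. This definition refers only to $\mathcal P$ and $P$.

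**Theorem 4.1.** *If $b(M)\le\varepsilon$, then $N(5\varepsilon)\le M$. Conversely, if $N=N(\varepsilon)$ is finite and $M$ satisfies (3.3), then $b(M)\le12\varepsilon$.*

So, apart from logarithms and powers of $\varepsilon$, no method of bias correction can reduce the budget below the square root of the sample size at which this bias becomes small.

### 4.2. Finitely Many Events

Wang and Ziegel (2021) study risk measures that depend on a loss only through its distributions under specified scenarios. The next theorem shows that every risk measure that can be simulated with a bounded budget is approximately of this kind.

**Theorem 4.2.** *If $N=N(\varepsilon)$ is finite, there are events $E_1,\ldots,E_k$, with $\log k\le CN^3\varepsilon^{-3}\log(1/\varepsilon)$, such that all losses $X,X'$ satisfy*

$$|\rho(X)-\rho(X')|\le6\varepsilon+\Lambda\max_{j\le k,\;y\in Y}\bigl|P(E_j,\lfloor X\rfloor=y)-P(E_j,\lfloor X'\rfloor=y)\bigr| \tag{4.1}$$

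*with $\Lambda=2N/\varepsilon$. Conversely, (4.1) for any $k$ and $\Lambda\ge1$ implies $N(7\varepsilon)\le C\Lambda^2\varepsilon^{-2}\log(k/\varepsilon)$.*

In particular, a family of risk measures can be simulated with budget polynomial in its dimension and in $1/\varepsilon$ exactly when (4.1) holds with polynomial $\Lambda$ and $\log k$. For expected shortfall, the single event $\Omega$ suffices.

### 4.3. Estimating the Maximum and Selecting the Best

Suppose now that $\mathcal P$ is totally bounded in $L^1(P)$, as every finite set is. The next bounds do not depend on its covering numbers.

**Theorem 4.3.** *Let $\mathcal P$ be totally bounded in $L^1(P)$, let $N=N(\varepsilon)$, and set $M=2N\lceil N/\varepsilon^2\rceil$.*

*(a) With $M$ evaluations, a randomized procedure produces a loss $\hat X$ such that $\mathrm E\sup_{L\in\mathcal P}|P[L\hat X]-P[LX]|\le C\varepsilon$ for every $X$. A nearly worst scenario for $\hat X$ is therefore within $C\varepsilon$ of worst for $X$, in expectation.*

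*(b) Some list of at most $2^{M+1}$ scenarios from $\mathcal P$ has maximum within $C\varepsilon$ of $\rho(X)$ for every loss $X$.*

By Theorem 3.2(a) and (c), the exponent 2 is optimal in both parts.

## 5. Conclusions

Under independent sampling of bounded losses, a screened maximum of weighted averages is accurate for every coherent risk measure that any estimator can handle, and its budget is roughly at most the square of the best possible. For totally bounded scenario sets, selecting the worst scenario likewise costs at most about the square of estimating its value.

We have not optimized the powers of $\varepsilon$. The procedure starts from a given estimator, and its linear program has exponentially many constraints. Finding classes of risk measures for which this program can be solved quickly is a natural next step.

## Appendix A. Algorithm

1. USER INPUT: Supply $\varepsilon$, an error probability $\delta$, and an estimator $A$ with budget $N$ and error at most $\varepsilon$.
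2. SAMPLE SIZE: Choose $M$ satisfying (3.3) and $M\ge5N^2\varepsilon^{-2}\log(5/\delta)$.
3. SIMULATION: Draw $\omega_1,\ldots,\omega_M$ independently from $P$ and evaluate $X$ at each.
4. SCREENING: Form $U$ and $W$ from (3.1) and (3.2). This requires no evaluations of $X$.
5. CONFIDENCE INTERVAL: Report $[\hat\rho(X)-13\varepsilon,\ \hat\rho(X)+13\varepsilon]$.

## Appendix B. Proofs

We use three standard results. The last two appear in Boucheron et al. (2013).

- **Minimax** (Sion, 1958). Take a family of lower semicontinuous convex functions on a compact convex set. If each finite convex combination is at most $c$ somewhere, then at some point all the functions are at most $c$.
- **Bounded differences.** If changing one of $M$ independent arguments changes $F$ by at most $c$, then $\operatorname{Var}F\le Mc^2/4$ and $\Pr\{F-\mathrm EF\ge t\}\le e^{-2t^2/(Mc^2)}$.
- **Sudakov's inequality.** If $f_1,\ldots,f_k$ are $\varepsilon$-separated in a Euclidean space and $G$ is standard normal, then $\varepsilon\sqrt{\log k}\le C\,\mathrm E\max_j\langle G,f_j\rangle$.

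### B.1. Randomized Losses

A *model* is a distribution $\mu$ of pairs (state, label) whose state has law $P$ and whose label lies in a finite subset of $[0,1]$. Let $x_\mu$ be the conditional mean of the label given the state. A finitely valued loss $X$ defines a model $\mu^X$.

**Proposition B.1.** *Let $A$ have budget $N$ and error at most $\eta$.*

*(a) Every model satisfies $p(\mu)\ge\rho(x_\mu)-\eta$.*

*(b) If $\mu=(1-\varepsilon)\mu^X+\varepsilon P\otimes\delta_0$, then $p(\mu)\le\rho(X)+\eta$.*

*(c) If $\mathcal P$ is totally bounded, every model satisfies $\int|A-\rho(x_\mu)|\,d\mu^{\otimes N}\le\eta$.*

*(d) Every $L\in\mathcal P$ satisfies $P[L1_{\{L>2N\}}]\le4\eta$.*

**Proof.** Identify $(\Omega,P)$ with the unit interval and divide it into $2^r$ equal cells. Construct a random loss $X_r$ by giving each cell an independent label, drawn from the label distribution of $\mu$ given that cell.

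The cell averages of the conditional label probabilities converge in $L^1$. Also, $N$ states occupy distinct cells with probability tending to one. Hence the unconditional law of $N$ observations of $X_r$ tends to $\mu^{\otimes N}$ in total variation.

Moreover, $\mathrm E|P[LX_r]-P[Lx_\mu]|\to0$ for every integrable $L$. For bounded $L$, the mean converges and the variance is at most $2^{-r}\|L\|_\infty^2$. The general case follows by $L^1$ approximation.

For (a), let $r\to\infty$ in $\mathrm Ep(\mu^{X_r})\ge\mathrm EP[LX_r]-\eta$, and then maximize over $L$. For (c), total boundedness gives $\mathrm E|\rho(X_r)-\rho(x_\mu)|\to0$, so the error bound passes to the limit.

For (b), use instead the losses $XB_r$, where $B_r$ is independently Bernoulli$(1-\varepsilon)$ on each cell. Their sampling law tends to $\mu^{\otimes N}$, and $\rho(XB_r)\le\rho(X)$.

For (d), the event $B=\{L>2N\}$ has probability at most $1/(2N)$. With probability at least $1/2$, the losses $1_B$ and $0$ produce the same data. Therefore $\rho(1_B)/2\le2\eta$. ∎

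### B.2. From One Observation to Many

For probability measures $m_0,m_1$, written as densities with respect to a common measure, put

$$T(m_0,m_1)=\int\frac{(m_1-m_0)^2}{m_0+m_1}.$$

Let $(\mu_0,\mu_1)$ be a random pair of distributions on a standard Borel space. For $s\in(0,1)$, let $Z_1,Z_2,\ldots$ be conditionally independent draws from $(1-s)\mu_0+s\mu_1$, and set $m_j=\mathrm E[\mu_j\mid Z_1,\ldots,Z_{2N}]$. Call the pair *$\Delta$-close* if $\mathrm ET(m_0,m_1)\le\Delta$ for every $s$.

Replacing observations one at a time would give a bound of order $N\sqrt\Delta$ below. Exchangeability saves a factor $\sqrt N$.

**Proposition B.2.** *If the pair is $\Delta$-close, every measurable $F$ with values in $[0,1]$ satisfies*

$$\Bigl|\mathrm E\!\int F\,d\mu_1^{\otimes N}-\mathrm E\!\int F\,d\mu_0^{\otimes N}\Bigr|\le4\sqrt{N\Delta}.$$

**Proof.** Let $H_i$ be independent Bernoulli$(s)$ variables, independent of the pair, and draw $Z_i$ from $\mu_{H_i}$. Put $h_i=H_i-s$ and

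$$S_n=\mathrm E\Bigl[\sum_{i\le n}h_i\Bigm|Z_1,\ldots,Z_n\Bigr],\qquad e_n=\mathrm E\bigl(\mathrm E[h_1\mid Z_1,\ldots,Z_n]\bigr)^2.$$

Then $S_n$ is a martingale with mean zero, and $e_n$ is nondecreasing.

Fix $n\ge2$. Write $Z_{-i}$ for $Z_1,\ldots,Z_n$ with $Z_i$ omitted, and set

$$f_i=\mathrm E[h_i\mid Z_1,\ldots,Z_n],\qquad f_1'=\mathrm E[h_1\mid Z_{-2}],\qquad f_2'=\mathrm E[h_2\mid Z_{-1}].$$

Because $h_i$ is independent of $Z_{-i}$, we have $\mathrm Ef_1f_2'=\mathrm Ef_1'f_2=0$. Given the pair and $Z_3,\ldots,Z_n$, the variables $f_1'$ and $f_2'$ are independent and identically distributed, so $\mathrm Ef_1'f_2'\ge0$. By the Cauchy–Schwarz inequality,

$$\mathrm Ef_1f_2=\mathrm E(f_1-f_1')(f_2-f_2')-\mathrm Ef_1'f_2'\le e_n-e_{n-1}.$$

Thus $\mathrm ES_n^2\le ne_n+n^2(e_n-e_{n-1})$. Some $n\in(N,2N]$ has $e_n-e_{n-1}\le e_{2N}/N$. Consequently

$$\mathrm ES_N^2\le\mathrm ES_n^2\le6Ne_{2N+1}.$$

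Applying Bayes' rule to observation $2N+1$ gives

$$e_{2N+1}=s^2(1-s)^2\,\mathrm E\!\int\frac{(m_1-m_0)^2}{(1-s)m_0+sm_1}\le s(1-s)\Delta.$$

Differentiating the Bernoulli probabilities now yields

$$\Bigl|\frac{d}{ds}\mathrm EF(Z_1,\ldots,Z_N)\Bigr|=\frac{|\mathrm E[(F-\tfrac12)S_N]|}{s(1-s)}\le\frac12\sqrt{\frac{6N\Delta}{s(1-s)}}.$$

Integrate over $s$ and use $\pi\sqrt6/2<4$. ∎

### B.3. From the Sample to the Population

**Proposition B.3.** *Let $M\ge J$, let $y=y(\omega)\in Y^M$ be any measurable function of the sample, and let $\mu_1=\mu_y$. There is a model $\mu_0$, depending measurably on $\omega$, such that $(\mu_0,\mu_1)$ is $\Delta$-close with*

$$\Delta=\frac{CN\log^3M}{\varepsilon^3M}.$$

**Proof.** *Step 1: functions with short descriptions.* Say that a random function has *order $n$* if it is a jointly measurable function of its argument and of the following data:

- a random element $\xi$ independent of $\omega$;
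- the states $\omega_i$ at a list $I(\xi)$ of $n$ indices;
- a message in $Y^n$, which may depend on all of $(\omega,\xi)$.

If $f:\Omega\to[-1,1]$ has order $n$ and $0<\lambda\le1$, then

$$\mathrm E(\hat P-P)[f]\le\lambda\,\mathrm EP[f^2]+\frac{3n\log J}{\lambda M}. \tag{B.1}$$

To see this, condition on $\xi$ and the listed states. The other states remain independent with law $P$, and $f$ is one of $J^n$ fixed functions $f_c$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ shows that

$$R_c=\sum_{i\notin I}\bigl(f_c(\omega_i)-P[f_c]-\lambda P[f_c^2]\bigr)$$

satisfies $\mathrm Ee^{\lambda R_c}\le1$. Hence $\mathrm E\max_cR_c\le n\log J/\lambda$. The listed indices contribute at most $2n$, which proves (B.1).

*Step 2: a minimax problem.* For a random function $g:\Omega\times Y\to[-1,1]$ of order $2N$, define

$$\Pi(\mu_0,g)=\mathrm E\Bigl[\int(2g-g^2)\,d\mu_1-\int(2g+g^2)\,d\mu_0\Bigr].$$

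It suffices to find one $\mu_0$ such that $\Pi(\mu_0,g)\le\Delta$ for every such $g$. Indeed, each draw $Z_l$ from a mixture of $\mu_0$ and $\mu_1$ uses either a randomly indexed sample state or a fresh state, and its label can be recorded in the message. So a jointly measurable version of $g=(m_1-m_0)/(m_0+m_1)$ has order $2N$. For this $g$, we have $\Pi=\mathrm ET(m_0,m_1)$.

The conditional label probabilities of $\mu_0$ range over a weak-* compact convex subset of $L^\infty(P^{\otimes M}\otimes P)^J$. The payoff is affine and continuous in them. A finite mixture of functions of order $2N$ again has order $2N$, because the mixing variable can be included in $\xi$. By minimax, we may therefore fix $g$ first and choose $\mu_0$ in response.

*Step 3: the response.* Write $g_a=g(\cdot,a)$ for $a\in Y$. Let a bar denote integration over $\xi$ with $\omega$ fixed. Set

$$u_a=2(g_a-g_0),\qquad\theta=\varepsilon/64,\qquad\Phi=\max_a\overline{u_a},\qquad\phi=\max_a\bigl(\overline{u_a}-2\theta\,\overline{u_a^2}\bigr).$$

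Both $\Phi$ and $\phi$ take values in $[0,4]$. Let $\mu_0$ assign to each state the first label that attains $\Phi$. Then $\int2\bar g\,d\mu_0=P[2\overline{g_0}+\Phi]$.

Put $q=2g_0+\varepsilon g_0^2/4$. Since $u_a^2\le8(g_a^2+g_0^2)$,

$$2g_a-g_a^2\le u_a-2\theta u_a^2+q.$$

Insert this into (3.1) and drop the nonpositive term $-\int g^2d\mu_0$ from the payoff. We obtain

$$\Pi\le\mathrm E\bigl[(1-\varepsilon)\hat P[\phi]-P[\Phi]\bigr]+\mathrm E\Bigl[(1-\varepsilon)(\hat P-P)[q]-\tfrac{3\varepsilon}4P[g_0^2]\Bigr]. \tag{B.2}$$

We have $|q|\le3|g_0|$. Applying (B.1) to $q/3$ with $\lambda=\varepsilon/4$ bounds the second expectation by $CN\log J/(\varepsilon M)$.

*Step 4: level sets.* It remains to bound the first expectation. Take $m$ independent copies of $\xi$, with corresponding functions $u_{a,l}$, and let

$$\psi_m=\max_a\frac1m\sum_{l=1}^m(u_{a,l}-\theta u_{a,l}^2).$$

Fix $\omega$, a state and a label. The variable $v=u-\theta u^2$ has $|v|\le5$ and $\overline{v^2}\le2\overline{u^2}$. With $\lambda=\theta/2$, this gives

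$$\overline{e^{\pm\lambda(v-\bar v)}}\le e^{\lambda\theta\,\overline{u^2}}.$$

By Markov's inequality and a union bound over labels, at every state and for every $\gamma>0$,

$$\Pr\{\psi_m<\phi-\gamma\mid\omega\}\le e^{-m\theta\gamma/2},\qquad\Pr\{\psi_m>\Phi+\gamma\mid\omega\}\le Je^{-m\theta\gamma/2}.$$

For $t\in[1/M,4]$, take

$$\gamma=\frac{\varepsilon t}4,\qquad m=\Bigl\lceil\frac{8\log(JM)}{\theta\varepsilon t}\Bigr\rceil\le\frac{C\log M}{\varepsilon^2t}.$$

Both probabilities are then at most $1/M$. The indicator of $B=\{\psi_m\ge(1-\varepsilon/4)t\}$ has order $2Nm$. Using (B.1) with $\lambda=\varepsilon/4$ for the middle inequality, we get

$$\begin{aligned}
\mathrm E\hat P(\phi>t)&\le\mathrm E\hat P(B)+1/M,\\
\mathrm E\hat P(B)&\le(1+\varepsilon/4)\,\mathrm EP(B)+\frac{CN\log^2M}{\varepsilon^3Mt},\\
\mathrm EP(B)&\le\mathrm EP\bigl(\Phi\ge(1-\varepsilon/2)t\bigr)+1/M.
\end{aligned}$$

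Integrate over $t$. Levels below $1/M$ contribute at most $1/M$, so

$$\mathrm E\hat P[\phi]\le\frac{1+\varepsilon/4}{1-\varepsilon/2}\,\mathrm EP[\Phi]+\frac{CN\log^3M}{\varepsilon^3M}.$$

Because $(1-\varepsilon)(1+\varepsilon/4)\le1-\varepsilon/2$, thinning absorbs the leading factor. Inequality (B.2) now gives $\Pi\le\Delta$. ∎

### B.4. Validity of the Coherent Procedure

**Proof of Theorem 3.1.** With a sufficiently large constant, (3.3) ensures that

$$6\sqrt{N\Delta}\le\varepsilon,\qquad N^2/M\le\varepsilon,\qquad 3N/\sqrt M\le\varepsilon.$$

For a fixed $L\in\mathcal P$, define

$$\tilde L=L1_{\{L\le2N\}},\qquad v_i=\tilde L(\omega_i)/M,\qquad D_L=\max_{y\in Y^M}\bigl[(1-\varepsilon)\,v\cdot y-U(y)\bigr].$$

Apply Proposition B.3 to the first maximizing $y$, and let $\ell(z,a)=\tilde L(z)a$. Propositions B.2 and B.1(a) give

$$\mathrm EU(y)\ge\mathrm Ep(\mu_0)-4\sqrt{N\Delta}\ge\mathrm E\!\int\ell\,d\mu_0-\varepsilon-4\sqrt{N\Delta}.$$

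Both $\mathrm E\mu_0$ and $\mathrm E\mu_1$ have state marginal $P$, and $P[\tilde L^2]\le2N$. By the Cauchy–Schwarz inequality,

$$\mathrm E\!\int\ell\,d(\mu_1-\mu_0)=\mathrm E\!\int\ell\,d(m_1-m_0)\le\sqrt{4N\Delta}.$$

Since $\int\ell\,d\mu_1=(1-\varepsilon)\,v\cdot y$, it follows that

$$\mathrm ED_L\le\varepsilon+6\sqrt{N\Delta}\le2\varepsilon. \tag{B.3}$$

For a fixed loss $X$, let $U_X$ be $U$ evaluated at the rounded observed losses. In $N$ draws from (3.1), an index repeats with probability at most $N^2/M$. Replacing repeats by fresh states gives independent draws from the thinned model of $\lfloor X\rfloor$. By Proposition B.1(b),

$$\mathrm EU_X\le\rho(X)+\varepsilon+N^2/M\le\rho(X)+2\varepsilon. \tag{B.4}$$

Choose $L$ with $P[LX]\ge\rho(X)-\varepsilon$. Changing one state changes each of $D_L$, $U_X$, $\hat P[\tilde L]$ and $\hat P[\tilde LX]$ by at most $3N/M$. Outside an event of probability at most $5\exp(-2\varepsilon^2M/(9N^2))$, we therefore have

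$$D_L\le3\varepsilon,\qquad U_X\le\rho(X)+3\varepsilon,\qquad|\hat P[\tilde L]-1|\le5\varepsilon,\qquad\hat P[\tilde LX]\ge\rho(X)-6\varepsilon.$$

The last two inequalities use Proposition B.1(d).

Normalize $v$ to a probability vector $w$. Then $\|w-v\|_1\le5\varepsilon$, and for every $y\in Y^M$,

$$w\cdot y\le(1-\varepsilon)\,v\cdot y+6\varepsilon\le U(y)+9\varepsilon.$$

So $w$ survives screening, and $\hat\rho(X)\ge\hat P[\tilde LX]-5\varepsilon\ge\rho(X)-11\varepsilon$. On the other hand, rounding and the definition of $W$ give $\hat\rho(X)\le\varepsilon+U_X+9\varepsilon\le\rho(X)+13\varepsilon$. ∎

### B.5. Necessity of Squaring

**Proof of Theorem 3.2.** (a) We use the familiar collision statistic. Average the quantity

$$nX(\omega_i)X(\omega_j)1\{\omega_i,\omega_j\text{ share a sector}\}$$

over pairs $i<j\le N$. Its mean is $P[x^2]$. Each term has second moment at most $n$, and its conditional mean given one state lies in $[0,1]$. The variance is therefore at most $C(1/N+n/N^2)$.

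At the stated budget, we can thus estimate $P[X]$ with mean absolute error $\varepsilon/2$ and $\sigma^2$ with mean absolute error $\varepsilon/4$. Taking the square root of the positive part estimates $\sqrt\varepsilon\,\sigma$ with mean absolute error at most $\varepsilon/2$. Now use (1.2) and truncate the result to $[0,1]$.

(b) Give the sectors independent fair signs $\tau$, and let $X=1/2+\tau/(2d)$. The standard deviation of $\tau$ over $\Omega$ is at least $1-P[\tau]^2$, whose expectation is at least $1/2$. By (1.2),

$$\mathrm E\rho(X)\ge\tfrac12+\sqrt\varepsilon/(4d)-\varepsilon.$$

Except with probability at most $M^d/n^{d-1}\le\varepsilon$, every sector holds fewer than $d$ sampled states. Condition on such a sample and attach independent fair labels $c_i\in\{0,1\}$ to its states. In each sector, set $\tau=2c_i-1$ with probability $1/d$ for each sampled state $i$ in that sector, and otherwise use a fresh sign. The resulting signs are independent and fair, and $\mathrm E[c_i\mid\tau]=X(\omega_i)$.

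Let the convex estimator have error $\eta$. By Proposition B.1(c), its expectation on independent fair labels is at most $1/2+\eta$. By Jensen's inequality, its expectation on $X$ is at most $1/2+\eta+\varepsilon$. It is also at least $\mathrm E\rho(X)-\eta$, which gives the bound.

(c) Let $X=(1+\tau)/2$. As above, $\mathrm E(\rho(X)-P[X])\ge\sqrt\varepsilon/4-\varepsilon$. The mean under scenario $1+h$ exceeds $P[X]$ by $P[h\tau]/2$.

If $h$ is selected after $M\le n/16$ evaluations, unobserved sectors contribute zero in expectation. Hence $\mathrm EP[h\tau]\le\sqrt{\varepsilon M/n}\le\sqrt\varepsilon/4$. For a fixed list of $k\le e^{n/32}$ scenarios, the sub-Gaussian maximal inequality gives $\mathrm E\max_jP[h_j\tau]\le\sqrt{2\varepsilon\log k/n}\le\sqrt\varepsilon/4$. Both claims follow. ∎

### B.6. Validity of the Characterizations

**Proof of Theorem 4.1.** Suppose $b(M)\le\varepsilon$. Draw $X$ from a finitely supported prior on $Y$-valued losses. For each such loss choose $L_X$ with $P[L_XX]\ge\rho(X)-\gamma$, and put $V(X)=\hat P[L_XX]$. We have $\mathrm E(V(X)-\rho(X))^+\le\varepsilon$ and $\mathrm EV(X)\ge\mathrm E\rho(X)-\gamma$. Hence

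$$\mathrm E(\rho(X)-V(X))^+\le\varepsilon+\gamma.$$

Let $X'$ be a conditionally independent draw from the posterior given the data. Then $(X',\omega)$ has the law of $(X,\omega)$, so $L_{X'}$ is independent of $\omega$. Also, $X'=X$ at the sampled states, so $V(X')=\hat P[L_{X'}X]$. The definition of $b$ gives $\mathrm E(V(X')-\rho(X))^+\le\varepsilon$.

Add these bounds, let $\gamma\to0$ and use symmetry to obtain $\mathrm E|\rho(X')-\rho(X)|\le4\varepsilon$. The posterior mean of $\rho$ thus has Bayes error at most $4\varepsilon$.

Estimators on $(\Omega\times Y)^M$ form a weakly compact convex subset of $L^2$, and the error at each loss is convex and weakly lower semicontinuous. Minimax supplies one estimator with error at most $4\varepsilon$ for all $Y$-valued losses. Rounding adds $\varepsilon$.

For the converse, the notation of Section B.4 gives

$$(\hat P[LX]-\rho(X))^+\le\hat P[L-\tilde L]+2\varepsilon\hat P[\tilde L]+D_L^++(U_X-\rho(X))^+.$$

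Each term involves only one of $L$ and $X$, so separate independence from $\omega$ suffices to bound its expectation. By Proposition B.1(d), Inequalities (B.3) and (B.4), and the bounded-differences variance bound, these expectations are at most $4\varepsilon$, $2\varepsilon$, $3\varepsilon$ and $3\varepsilon$. ∎

**Proof of Theorem 4.2.** For models $\mu,\mu'$ with labels in $Y$, symmetry of $A$ gives $p(\mu)-p(\mu')=\int f\,d(\mu-\mu')$, where

$$f(\cdot)=N\int_0^1\!\!\int A(\cdot,Z)\,d\bigl(s\mu+(1-s)\mu'\bigr)^{\otimes(N-1)}(Z)\,ds.$$

Let $\mathcal F$ be the set of these functions, viewed in $L^2$ of $P$ times counting measure on $Y$. Each member is an average, over $\omega'\sim P^{\otimes(N-1)}$, of convex combinations of the $J^{N-1}$ functions $NA(\cdot,(\omega',y'))$. These have norm at most $N\sqrt J$.

Take a finite subset of $\mathcal F$ and a standard normal vector $G$ in its span. Moving the maximum inside the average over $\omega'$ yields

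$$\mathrm E\max_j\langle G,f_j\rangle\le N\sqrt{2JN\log J}.$$

By Sudakov's inequality, $\mathcal F$ contains an $\varepsilon$-net whose size has logarithm at most $CN^3J\log J/\varepsilon^2$. Use the events $\{f(\cdot,y)\ge l\varepsilon\}$, for $f$ in the net, $y\in Y$ and integers $1\le l\le N/\varepsilon$.

In bounding $\rho(X)-\rho(X')$, rounding the losses costs $\varepsilon$ and replacing $\rho$ by $p$ costs $2\varepsilon$. Passing to the net costs $2\varepsilon$, and rounding the net function down to a multiple of $\varepsilon$ costs $\varepsilon$. What remains is $\varepsilon$ times a sum of at most $JN/\varepsilon$ differences of the kind appearing in (4.1). This proves (4.1).

Conversely, let $R(X)$ be the vector of the $kJ$ probabilities in (4.1). Its empirical version from $n$ draws has expected maximum error at most $r=C\sqrt{\log(kJ)/n}$. Fix finitely many losses whose vectors are $r$-dense among all the $R(X)$, and report the risk of the one nearest to the empirical vector. The error is at most $6\varepsilon+3\Lambda r$, which is at most $7\varepsilon$ at the stated budget. ∎

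**Proof of Theorem 4.3.** Write $\|x\|_{\mathcal P}=\sup_{L\in\mathcal P}|P[Lx]|$. Replace each observed loss by a Bernoulli label $c_i$ with mean $X(\omega_i)$. Give $X$ a finitely supported prior, and let $x_r$ be its posterior mean after $r$ such observations. Orthogonality of martingale increments provides a deterministic $r\le M-2N$ with

$$\mathrm E\|x_{r+2N}-x_r\|_2^2\le\frac{\varepsilon^2}{4N}.$$

Condition on the first $r$ observations and fix a sign $\pm$. Let $\mu_0$ have fair binary labels, and let $\mu_1$ have binary labels with conditional mean $\frac12\pm\frac12(X-x_r)$. A draw from $(1-s)\mu_0+s\mu_1$ can be generated from one further observation $(z,c)$, by assigning label 1 with probability $\frac12\pm\frac s2(c-x_r(z))$.

Let $x'$ be the posterior mean of $X$ after $2N$ such draws. Then $T(m_0,m_1)\le\|x'-x_r\|_2^2$, and $x'$ is a conditional expectation of $x_{r+2N}$. So the pair is conditionally $\Delta$-close, for a random $\Delta$ with $\mathrm E\Delta\le\varepsilon^2/(4N)$.

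Apply Proposition B.2 to $F=|A-\frac12|$, and then use Jensen's inequality and Proposition B.1(c). This gives

$$\tfrac12\,\mathrm E\bigl|\rho(\pm(X-x_r))\bigr|\le2\varepsilon+4\sqrt{N\,\mathrm E\Delta}\le4\varepsilon.$$

Combining the two signs, $\mathrm E\|X-x_r\|_{\mathcal P}\le16\varepsilon$.

Now take the uniform prior on $k$ losses that are pairwise more than $64\varepsilon$ apart in $\|\cdot\|_{\mathcal P}$. With probability at least $1/2$, the posterior mean is within $32\varepsilon$ of the true loss. Given the states, it has at most $2^M$ possible values, and each is that close to at most one of the $k$ losses. Thus $k\le2^{M+1}$. A maximal separated set is a $64\varepsilon$-net of all losses. Choosing an $\varepsilon$-optimal scenario for each net point proves (b).

Finally, the net point nearest to $x_r$ has Bayes error at most $80\varepsilon$ in $\|\cdot\|_{\mathcal P}$, for every finitely supported prior. Randomized rules for choosing a net point form a weak-* compact convex set, on which the error at each loss is affine and continuous. Minimax proves (a). ∎
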